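\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}_0}
\newcommand{\RR}{\mathbb{R}}

\title{\bf On the boundary control needed to sustain superconductivity in a strong magnetic field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article estimates how large a Neumann boundary control must be to keep a Ginzburg-Landau sample superconducting in a uniform field of intensity $H\to\infty$. The sample is smooth, three-dimensional and diffeomorphic to a ball, and the Ginzburg-Landau parameter $\kappa$ is fixed. For $\kappa<1$ the least $L^2$ norm of the control has exact order $H$. For $\kappa=1/\sqrt2$ we find the sharp constant and the limiting modulus of the optimal controls. We also consider controls of fixed smooth positive profile and amplitude $R$, and vortex-free states in the region where the energy density is convex. The largest field such states withstand has order $R$ if $\kappa<1$, and order $R^{(1+\sqrt{1+8/\kappa^2})/4}$ if $\kappa>1$. The main tools are Kato's inequality, a weighted estimate for the London equation and blow-up analysis.
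\end{abstract}

\section{Introduction}

This work concerns the boundary control problem of Botelho and Barros \cite{BB} when the applied field is strong. We first recall the model. A sample $\Omega\subset\RR^3$, contained in a larger region $\Omega_1$, is described by a complex order parameter $\phi$ and a magnetic potential $\A$. We take the penetration depth as the unit of length and the zero-field density as the unit for $|\phi|^2$. With $D_\A=\nabla-i\A$ and an applied field $\B_0$, the free energy is
$$\int_\Omega |D_\A\phi|^2+\frac{\kappa^2}{2}(|\phi|^2-1)^2\;dx+\int_{\Omega_1}|\curl\A-\B_0|^2\;dx .$$
In these units, after a constant factor is absorbed in the control $u$, the state equations of \cite{BB} are
\begin{equation}\label{gl1}
\left\{\begin{array}{ll}
-D_\A^2\phi+\kappa^2(|\phi|^2-1)\phi=0,&\text{ in }\Omega,\\[4pt]
D_\A\phi\cdot\n=u,&\text{ on }\partial\Omega,
\end{array}\right.
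\end{equation}
and, with $\tilde J=\operatorname{Im}(\phi^*D_\A\phi)$,
\begin{equation}\label{gl2}
\int_{\Omega_1}(\curl\A-\B_0)\cdot\curl X\;dx=\int_\Omega\tilde J\cdot X\;dx,\quad\forall X\in W^{1,2}(\Omega_1;\RR^3).
\end{equation}
The potential is in the London gauge: $\dv\A=0$ in $\Omega_1$ and $\A\cdot\n=0$ on $\partial\Omega_1$. The weak form (\ref{gl2}) includes the natural conditions on $\partial\Omega$ and $\partial\Omega_1$. These are not displayed in \cite{BB}, but they underlie the energy identity used there.

Without a control, a strong field destroys superconductivity. We ask which controls can prevent this. We prove that $|u|$ must be asymptotically at least $2\kappa$ times the surface current of a perfect diamagnet, and that this bound is attained when $\kappa=1/\sqrt2$. We also find a change of regime at $\kappa=1$, for the following reason. A large control produces $|\phi|\approx\sqrt2/(\kappa z)$ at depth $z$. The superfluid velocity then decays like $z^{-s}$, where
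\begin{equation}\label{s}
s(s+1)=\frac2{\kappa^2},\qquad s>0.
\end{equation}
The velocity which the condensate can bear is of order $1/z$. So the screening layer fails at the surface if $s>1$, that is $\kappa<1$, and in the interior if $\kappa>1$.

Existence of optimal controls was proved in \cite{BB}, and for a scalar model in \cite{GHS}. The breakdown of superconductivity without control is due to Giorgi and Phillips \cite{GP}. Meissner states with $u=0$ were studied, mainly for large $\kappa$, by Bonnet, Chapman and Monneau \cite{BCM}, by Pan \cite{Pan} and, with pinning, by Rom\'an \cite{Ro}. We take the convexity condition (\ref{sub}) from \cite{BCM,Pan}. For surface enhancement of superconductivity in the physics literature, see \cite{FJ,FH}. We are not aware of earlier estimates for the control required by a strong field. As to the methods, the test function in Section 2 is Kato's \cite{Ka}, the proof of weighted estimates by blow-up is customary in gluing theory \cite{PR}, and the cut-off argument in Step 5 below is that of \cite{BCN}.

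\section{A lower bound for the control}

Throughout, $\Omega$ is a smooth bounded domain whose closure is diffeomorphic to a closed ball, $\Omega_1\supset\overline\Omega$ is open, bounded and convex, and $\Omega_e=\Omega_1\setminus\overline\Omega$. We fix $\kappa>0$ and a unit vector $\e$, and take $\B_0=H\e$ with $H\ge0$. Let $\mathcal C_H$ be the set of
$$(\phi,\A,u)\in W^{1,2}(\Omega;\mathbb C)\times W^{1,2}(\Omega_1;\RR^3)\times L^2(\partial\Omega;\mathbb C)$$
which satisfy (\ref{gl1}) weakly, (\ref{gl2}), and the London gauge.

We use two facts about vector fields.
\begin{enumerate}
\item[(F1)] Each divergence-free field in $L^2(\Omega_1)$ is the curl of a unique $X\in W^{1,2}(\Omega_1)$ in the London gauge, and $\|X\|_{1,2,\Omega_1}\le C\|\curl X\|_{0,2,\Omega_1}$ (see \cite{ABDG}).
\item[(F2)] If $b\in L^2(\Omega_1)$ is orthogonal to $\curl X$ for all $X\in C^\infty(\overline{\Omega}_1)$ vanishing near $\overline\Omega$, then $b=\nabla\varphi$ in $\Omega_e$ with $\varphi=0$ on $\partial\Omega_1$. Indeed, the extension of $b$ by zero is curl-free in the simply connected set $\RR^3\setminus\overline\Omega$.
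\end{enumerate}

The field of a perfect diamagnet is $\B_M=0$ in $\Omega$ and $\B_M=\e+\nabla\varphi_M$ in $\Omega_e$. Here $\varphi_M$ is harmonic, $\varphi_M=0$ on $\partial\Omega_1$, and $\B_M\cdot\n=0$ on $\partial\Omega$. Its surface current $\K=\n\times\B_M$ is smooth and satisfies
\begin{equation}\label{K}
\int_{\Omega_1}(\B_M-\e)\cdot\curl X=\int_{\partial\Omega}\K\cdot X .
\end{equation}
By (F1), $\K\not\equiv0$. For concentric balls of radii $r<r_1$, one finds $|\K|=3r_1^3(2r_1^3+r^3)^{-1}|\n\times\e|$.

The first theorem applies to all states, with or without vortices.

\begin{thm}\label{T1}
Let $H_n\to\infty$ and $(\phi_n,\A_n,u_n)\in\mathcal C_{H_n}$. Suppose that $\inf_n\int_\omega|\phi_n|^2>0$ for some compact $\omega\subset\Omega$. Then every weak limit point $g$ of $|u_n|/H_n$ in $L^2(\partial\Omega)$ satisfies $g\ge2\kappa|\K|$. In particular,
$$\liminf_{n\to\infty}\frac{\|u_n\|_{0,2,\partial\Omega}}{H_n}\ge2\kappa\|\K\|_{0,2,\partial\Omega}.$$
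\end{thm}

\begin{proof}
We pass to subsequences freely, and assume $|u_n|/H_n\rightharpoonup g$. For any state put $f=|\phi|$, so that $|D_\A\phi|^2=|\nabla f|^2+|\tilde J|^2/f^2$ where $f>0$. Test (\ref{gl1}) with $\zeta\phi/\sqrt{f^2+\epsilon^2}$, where $0\le\zeta\in C^\infty(\overline\Omega)$. Taking real parts and letting $\epsilon\to0$, we get
$$\int_\Omega\nabla f\cdot\nabla\zeta+\int_{\{f>0\}}\zeta\Big(\frac{|\tilde J|^2}{f^3}+\kappa^2f^3-\kappa^2f\Big)\le\int_{\partial\Omega}\zeta|u|.$$
The choice $\zeta=1$ gives $\int_\Omega f_n^3\le CH_n$. Since $|\tilde J|^2f^{-3}+\kappa^2f^3\ge2\kappa|\tilde J|$, we obtain, whenever $\partial_\n\zeta=0$,
$$2\kappa\int_\Omega\zeta|\tilde J_n|\le\int_{\partial\Omega}\zeta|u_n|+C_\zeta H_n^{1/3}.$$
Such $\zeta$ are uniformly dense among the nonnegative continuous functions. Hence $\tilde J_n/H_n$ converges, as measures on $\overline\Omega$, to a surface current $j$ with $2\kappa|j|\le g$. It remains to show that $j=\K$.

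By (F1) there is a divergence-free $\B_*\in L^2(\Omega_1)$ such that
\begin{equation}\label{Bstar}
\int_{\Omega_1}(\B_*-\e)\cdot\curl X=\int_{\partial\Omega}j\cdot X
\end{equation}
for $X$ in the London gauge. By (\ref{gl2}), $j$ annihilates smooth gradients, so (\ref{Bstar}) holds for all smooth $X$. Every $Y\in C_c^\infty(\Omega_1)$ has the form $\curl X+\nabla\pi$, with $\pi\in W_0^{1,2}(\Omega_1)$ and with $X$ in the London gauge and smooth in $\Omega_1$. Therefore $\curl\A_n/H_n\to\B_*$ in distributions.

Next test (\ref{gl1}) with $\zeta^4\phi_n$, $\zeta\in C_c^\infty(\Omega)$. By Young's inequality, $|D_{\A_n}\phi_n|^2+f_n^4$ is bounded in $L^1_{loc}(\Omega)$. Thus $f_n$ is bounded in $W^{1,2}_{loc}$, $\tilde J_n$ is bounded in $L^{3/2}_{loc}$, and $f_n\to f_*\not\equiv0$ in $L^4_{loc}$. Since $\Delta\curl\A_n=-\curl\tilde J_n$, the field $\curl\A_n/H_n$ is locally the sum of a harmonic field and a field tending to zero in $L^3$. So it converges in $L^3_{loc}(\Omega)$, and $\B_*$ is harmonic in $\Omega$. Now divide the identity
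$$f_n^2\curl\A_n=\operatorname{Im}\big((D_{\A_n}\phi_n)^*\times D_{\A_n}\phi_n\big)-\curl\tilde J_n$$
by $H_n$. In the limit $f_*^2\B_*=0$, and by analyticity $\B_*=0$ in $\Omega$.

Finally, $\B_*-\B_M$ is divergence-free and vanishes in $\Omega$. By (F2) it agrees in $\Omega_e$ with the gradient of a function in $W_0^{1,2}(\Omega_1)$, so it is zero. Comparing (\ref{K}) and (\ref{Bstar}) gives $j=\K$.
\end{proof}

\section{An existence result for Meissner states in strong fields}

Let $\mathcal H$ be the Hilbert space of pairs $(a,b)\in L^2(\Omega;\RR^3)\times L^2(\Omega_1;\RR^3)$ with $\dv b=0$ in $\Omega_1$ and $\curl a=b$ in $\Omega$. Each such pair equals $(\A-\nabla\theta,\curl\A)$, with $\A$ in the London gauge and $\theta\in W^{1,2}(\Omega)$. Hence the pairs $(X,\curl X)$, $X\in W^{1,2}(\Omega_1)$, are dense in $\mathcal H$.

Fix a smooth $h>0$ on $\partial\Omega$, and let $R\ge1$. A \emph{Meissner state} consists of a positive $f\in C^2(\overline\Omega)$ and a pair $(v,\B)\in\mathcal H$, with $v\in C^{0,1/2}(\overline\Omega)$, such that
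\begin{equation}\label{M}
\left\{\begin{array}{l}
\Delta f=f\big(|v|^2+\kappa^2(f^2-1)\big)\ \text{ in }\Omega,\qquad\partial_\n f=Rh\ \text{ on }\partial\Omega,\\[6pt]
\displaystyle\int_{\Omega_1}(\B-H\e)\cdot\curl X+\int_\Omega f^2v\cdot X=0,\quad\forall X\in W^{1,2}(\Omega_1;\RR^3).
\end{array}\right.
\end{equation}
Writing $v=\A-\nabla\theta$, we obtain the element $(fe^{i\theta},\A,Rhe^{i\theta})$ of $\mathcal C_H$. We call the state \emph{subcritical} if
\begin{equation}\label{sub}
f^2-\kappa^{-2}|v|^2\ge1/3\quad\text{in }\overline\Omega,
\end{equation}
and \emph{strictly subcritical} if the inequality is strict. This is the region where the energy density $f^2|v|^2+\frac{\kappa^2}2(f^2-1)^2$ is convex. Let $H_S(R)$ be the supremum of the $H$ for which a subcritical state exists.

\begin{thm}\label{T2}
Let $k=\max_{\partial\Omega}|\K|/h$, let $s$ be given by (\ref{s}), and for $\kappa<1$ let $\lambda_\kappa=\min\{\kappa,\sqrt{1-\kappa^2}\}$.

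For all sufficiently large $R$ there is a strictly subcritical Meissner state with $f>1$ whenever
$$0\le H\le\left\{\begin{array}{ll}
\lambda'R/k,&\text{ if }\kappa<1,\text{ for any fixed }\lambda'\in(0,\lambda_\kappa),\\[3pt]
R^{1-\epsilon},&\text{ if }\kappa=1,\text{ for any fixed }\epsilon>0,\\[3pt]
cR^{(1+s)/2},&\text{ if }\kappa>1,\text{ for a suitable constant }c>0.
\end{array}\right.$$
Moreover, as $R\to\infty$,
\begin{enumerate}
\item $\limsup H_S(R)/R\le1/(2\kappa k)$ for every $\kappa$;
\item $H_S(R)/R\to\sqrt{1-\kappa^2}/k$ if $1/\sqrt2\le\kappa\le1$;
\item $H_S(R)=O(R^{(1+s)/2})$ if $\kappa>1$.
\end{enumerate}
\end{thm}

\begin{proof}
Subcritical states have $f^2\ge1/3$ and $|u|=Rh$, so item 1 follows from Theorem \ref{T1}. In particular $H\le CR$ for all of them. Below, $R$ is large, and constants do not depend on $R$, $H$ or the state.

Put $\gamma=\sqrt2/\kappa$ and $\ell=R^{-1/2}$. Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\dist(\cdot,\partial\Omega)$ near $\partial\Omega$. Extend $\tau=(\gamma/h)^{1/2}$ to a smooth positive function on $\overline\Omega$, constant along normals near $\partial\Omega$. The local length scale is
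$$\delta=d+\ell\tau .$$
Let $[a]_x$ be the $C^{0,1/2}$ norm of $a$ on the part of the domain within distance $\epsilon_0\delta(x)$ of $x$, with lengths measured in units of $\delta(x)$. Here $\epsilon_0$ is small and fixed, and we often omit $x$. For weights
$$\rho(t)=N_0t^{-\mu}+N_1t^{3/4},\qquad \mu>0,\ N_0>0,\ N_1\ge0,$$
we set $\|a\|_\rho=\sup_x[a]_x/\rho(\delta(x))$. We write $\|a\|_\mu$ when $\rho=t^{-\mu}$. Constants never depend on $N_0,N_1$.

\medskip\noindent\textbf{Step 1. Bounds for $f$.}
The function $G=\gamma/\delta$ satisfies $|\Delta G-\kappa^2G^3|\le CG^2$ and $\partial_\n G=Rh$. For a large constant $M$, the functions $\max\{1,G-M\}$ and $G+M$ are therefore a subsolution and a supersolution of
$$\Delta F=\kappa^2(F^3-F),\qquad\partial_\n F=Rh .$$
Since $t^3-t$ increases for $t\ge1/\sqrt3$, this problem has exactly one solution $F\ge1$. It exceeds $1$ and increases with $R$. With the gradient estimate for $F-G$, we have
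\begin{equation}\label{F}
F\ge1+c,\qquad c\le\delta F\le C,\qquad[\delta F-\gamma]\le C\delta .
\end{equation}
A subcritical state has $|v|\le\kappa f$, so that $\kappa^2(f^3-f)\le\Delta f\le2\kappa^2f^3$. By comparison, $(G-M)/\sqrt2\le f\le F$. Together with $f\ge1/\sqrt3$ and local elliptic estimates, this gives
\begin{equation}\label{f}
c\le\delta f\le C,\qquad\delta|v|+\delta^2|\nabla f|\le C,
\end{equation}
and rescaled $C^{1,\alpha}$ bounds for $f$, for all $\alpha<1$.

There is $\sigma_0>0$ such that, for $|\sigma|\le\sigma_0$ and $M_0,M_1\ge0$,
\begin{equation}\label{dep}
\delta^2|v|^2\le M_0+M_1\delta^\sigma\ \text{ in }\Omega\quad\Longrightarrow\quad[1-f^2/F^2]\le C(M_0+M_1\delta^\sigma).
\end{equation}
To see this, let $\mathcal L=-\Delta+\kappa^2(F^2+Ff+f^2-1)$. Then $\mathcal L(F-f)=f|v|^2$ and $\partial_\n(F-f)=0$. Also $\mathcal Lf=f(\kappa^2F^2+\kappa^2Ff-|v|^2)\ge\kappa^2F^2f$. By (\ref{f}), for small $|\sigma|$ we have $\mathcal L(f\delta^\sigma)\ge cf\delta^{\sigma-2}$ and $\partial_\n(f\delta^\sigma)\ge0$. Hence $0\le F-f\le Cf(M_0+M_1\delta^\sigma)$, and the gradient estimate gives (\ref{dep}).

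\medskip\noindent\textbf{Step 2. Local estimates for the fields.}
Let $(a,b)\in\mathcal H$, with $a$ continuous on $\overline\Omega$, satisfy $\int_{\Omega_1}(b-H\e)\cdot\curl X=\int_\Omega j\cdot X$ for all $X$. Suppose $|a|+\delta^2|j|\le\rho(\delta)$ and $\ell H\le\rho(\ell)$. We claim that
\begin{equation}\label{b}
|b|\le\frac{C\rho(\delta)}\delta\ \text{ in }\Omega,\qquad|b-H\B_M|\le\frac{C\rho(\ell)}{\ell+\dist(\cdot,\Omega)}\ \text{ in a fixed exterior collar},
\end{equation}
and that $b$ obeys the corresponding rescaled $C^{0,\alpha}$ bounds, also across $\partial\Omega$.

By (F2), $b-H\B_M=\nabla\varphi$ in $\Omega_e$. Since $\dv b=0$,
$$\varphi(x)=-\int_{\partial\Omega}(\n\times a)(y)\cdot\nabla_y\mathcal G(x,y)\;dS_y,$$
where $\mathcal G$ is the Green function of $\Omega_e$ with the Neumann condition on $\partial\Omega$ and the Dirichlet condition on $\partial\Omega_1$. Near $\partial\Omega$ one has $|\nabla_x\nabla_y\mathcal G|\le C|x-y|^{-3}$. Thus $|\nabla\varphi|\le C\rho(\ell)/\dist(\cdot,\Omega)$ in the collar.

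We have $\Delta b=-\curl(j1_\Omega)$ in $\Omega_1$. So on a ball of radius $r$ we may write $b=b'+b''$, where $b''$ is harmonic and the rescaled $C^{0,\alpha}$ norm of the potential $b'$ is at most $Cr\sup|j|$. If the ball lies in $\Omega$, the mean value property and $b=\curl a$ give $|b|\le C(r^{-1}\sup|a|+r\sup|j|)$ at its center. This proves (\ref{b}) at distance at least $\ell$ from $\partial\Omega$. On a ball of radius $C\ell$ centered on $\partial\Omega$, we have shown that $|b''|\le C\rho(\ell)/\dist(\cdot,\partial\Omega)$. The mean of $|b''|^{1/2}$ is then at most $C(\rho(\ell)/\ell)^{1/2}$. The local maximum principle, which holds with every positive exponent \cite[Theorem 9.20]{GT}, completes the proof of the claim.

Consider now the linear problem
\begin{equation}\label{L}
(a,b)\in\mathcal H,\qquad\int_{\Omega_1}b\cdot\curl X+\int_\Omega F^2(a-q)\cdot X=0\quad\forall X .
\end{equation}
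Taking gradients for $X$ shows that $\dv(F^2(a-q))=0$ and $(a-q)\cdot\n=0$. Locally $a=a'+\nabla\vartheta$, where $a'$ is the H\"older vector potential of $b$ given by Poincar\'e's formula. The Schauder estimate for the conormal problem satisfied by $\vartheta$, together with (\ref{b}), yields
\begin{equation}\label{loc}
\|a\|_\rho\le C\big(\sup|a|/\rho(\delta)+\|q\|_\rho\big).
\end{equation}
The same argument applies to a subcritical state, with $f$ in place of $F$ and $\rho=C/t$. It bounds $\delta v$ and $\delta^2\B$ in the rescaled $C^{0,\alpha}$ norms, for all $\alpha<1$.

\medskip\noindent\textbf{Step 3. A weighted estimate.}
We consider three settings:
\begin{enumerate}
\item[(I)] problem (\ref{L}), with $\ell$ small;
\item[(II)] $\curl\curl a+F^2(a-q)=0$ in $\Omega$, with $\delta=d$ and $F$ replaced by its limit as $R\to\infty$;
\item[(III)] the same equation in the half-space $z=x_3>0$, with $\delta=z$ and $F=\gamma/z$.
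\end{enumerate}
In (II) and (III) there is no boundary condition, we put $b=\curl a$, and the interior part of Step 2 applies. We claim that in (I) and (III),
\begin{equation}\label{W}
\|a\|_\rho\le C_\mu\|q\|_\rho,\qquad\text{provided }0<\mu<s\text{ and }\|a\|_\rho<\infty .
\end{equation}

Take a sequence of solutions in one of the settings, with $\ell_n\to0$ in (I), such that $\sup|a_n|/\rho_n(\delta)=1$ and $\|q_n\|_{\rho_n}\to0$. Choose $x_n$ with $|a_n(x_n)|\ge\frac12\rho_n(r_n)$, where $r_n=\delta(x_n)$. We first show:
\begin{equation}\label{claim}
\text{the setting is not (III), and }\liminf r_n>0 .
\end{equation}
Otherwise, rescale lengths by $r_n$, divide $a_n$ by $\rho_n(r_n)$, and choose coordinates in which $\delta/r_n\to z$. By Step 2, a subsequence converges to a nonzero solution of
$$\curl a=b,\qquad\curl b=-\gamma^2z^{-2}a,\qquad|a|+z|b|\le C(z^{-\mu}+z^{3/4})$$
in $\{z>z_0\}$, for some $z_0\in[0,1]$. If $z_0>0$, then $a_3=0$ at $z=z_0$, and $b$ extends continuously to $\RR^3$. The extension is curl-free, divergence-free and $O((1+|z|)^{-1})$ in $z<z_0$.

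We mollify in $(x_1,x_2)$, keeping $a\neq0$. Then
$$b_3=\partial_1a_2-\partial_2a_1\quad\text{and}\quad\zeta=a_3/z=-\gamma^{-2}z(\partial_1b_2-\partial_2b_1)$$
are both $O(z^{-\mu}+z^{3/4})$. From $\dv(z^{-2}a)=0$ we get $\dv a=2\zeta$, hence $\Delta a=\gamma^2z^{-2}a+2\nabla\zeta$. It follows that $b_3$ and $\zeta$ solve the scalar equation
\begin{equation}\label{scal}
\Delta w=s(s+1)z^{-2}w .
\end{equation}
Once $\zeta=0$ is known, so do $a_1$ and $a_2$.

If $z_0=0$, the maximum principle in slabs bounds each of these functions in turn by $\epsilon(z^{-s}+z^{1+s})$, for every $\epsilon>0$. So $a=0$.

If $z_0>0$, then $\Delta b_3=\gamma^2z^{-2}1_{\{z>z_0\}}b_3$ in $\RR^3$ and $b_3\to0$ uniformly as $|z|\to\infty$, so $b_3=0$. Likewise $\zeta=0$, since it vanishes at $z_0$ and at infinity. In $z<z_0$ we now have $\partial_zb=0$, hence $b=0$. Thus $\partial_za=0$ at $z=z_0$. Comparing with $\epsilon(C'z^{-s}+z^{1+s})$, which decreases at $z_0$ for large $C'$, we again find $a=0$. This contradiction proves (\ref{claim}), and with (\ref{loc}) it proves (\ref{W}) in setting (III).

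Next let $a$ solve (II) with $q=0$ and $|a|\le Cd^{-\mu}$. By (\ref{claim}), $\sup|a|/(\epsilon d^{-\mu}+d^{3/4})$ stays bounded as $\epsilon\to0$. So $|a|\le Cd^{3/4}$ and $|b|\le Cd^{-1/4}$. Integration by parts then leaves no boundary term and gives $\int_\Omega|b|^2+F^2|a|^2=0$, that is, $a=0$. If (\ref{W}) failed in setting (I) along a sequence $\ell_n\to0$, then (\ref{loc}) and (\ref{claim}) would produce a nonzero solution of this kind. This proves (\ref{W}).

\medskip\noindent\textbf{Step 4. The linear response.}
For positive $f\in C^{0,1/2}(\overline\Omega)$, the second line of (\ref{M}) with $H=1$ has a unique solution in $\mathcal H$, by the Lax-Milgram theorem. Call its first component $\mathcal V(f)$. Its field lies in $W^{1,2}_{loc}(\Omega_1)$, so its potential lies in $W^{1,6}_{loc}(\Omega_1)$. The Schauder estimate for the phase then gives $\mathcal V(f)\in C^{0,1/2}(\overline\Omega)$. The same holds with a $C^{0,1/2}$ source, so a Neumann series shows that $\mathcal V$ is a smooth map in $C^{0,1/2}$.

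Extend $\K$ constantly along normals. Let $\chi$ be a cut-off function with small support, equal to $1$ near $0$, and put
$$V_0=-s^{-1}\chi(d)(\ell\tau)^{1+s}\delta^{-s}\K .$$
We claim that
\begin{equation}\label{lin}
\|\mathcal V(F)-V_0\|_\mu\le C_\mu\ell^{1+s}\quad\text{for }\max\{0,s-1\}<\mu<s .
\end{equation}
On $\partial\Omega$ we have $V_0=-\ell\tau\K/s$, and $\curl V_0=\B_M+O(\ell)$ with all tangential derivatives. Let $\varphi$ be harmonic in $\Omega_e$ and zero on $\partial\Omega_1$, with $\partial_\n\varphi=\n\cdot\curl V_0$ on $\partial\Omega$. The mismatch $Y=\B_M+\nabla\varphi-\curl V_0$ on $\partial\Omega$ is tangential and $O(\ell)$, again with all derivatives. Put $V_1=d\,\chi(d/\ell)\,\n\times Y$, with $\n\times Y$ extended along normals. On $\partial\Omega$ we have $V_1=0$ and $\curl V_1=Y$. Moreover $V_1$ is supported in $\{d\le C\ell\}$, and $|\nabla^jV_1|\le C\ell^{2-j}$.

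Let $V=V_0+V_1$. The field equal to $\curl V$ in $\Omega$ and to $\B_M+\nabla\varphi$ in $\Omega_e$ is continuous. Hence $V-\mathcal V(F)$ solves (\ref{L}) with $q=V+F^{-2}\curl\curl V$. On the support of $V_0$ we have $|\nabla\delta|=1+O(\ell)$ and $\nabla\delta\cdot\K=O(\ell)$, so
$$\curl\curl V_0=-s(s+1)\delta^{-2}V_0+O(\ell^{1+s}\delta^{-s-1}).$$
By (\ref{s}) and (\ref{F}), $[q]\le C\ell^{1+s}\delta^{1-s}$. Now (\ref{W}) gives (\ref{lin}). In particular $[\mathcal V(F)]\le C\ell^{1+s}\delta^{-s}$, and so
\begin{equation}\label{lin2}
\|\mathcal V(F)\|_\mu\le C\ell^{1+\mu}\quad\text{for }0<\mu\le s .
\end{equation}
For a Meissner state, $v-H\mathcal V(F)$ solves (\ref{L}) with $q=(1-f^2/F^2)v$. Therefore
\begin{equation}\label{key}
\|v-H\mathcal V(F)\|_\mu\le C_\mu\|(1-f^2/F^2)v\|_\mu\quad\text{for }0<\mu<s .
\end{equation}

\medskip\noindent\textbf{Step 5. The blow-up limits are one-dimensional.}
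Take subcritical states with $R_n\to\infty$, points $y_n\in\partial\Omega$ and scales $r_n\to0$, $r_n\ge c\ell_n$. Rescale lengths about $y_n$ by $r_n$, multiply $f,v$ by $r_n$ and $\B$ by $r_n^2$, and choose coordinates with $\delta/r_n\to z$. By Steps 1 and 2, a subsequence converges locally in $C^{0,1/2}$ to a solution in $\{z>z_0\}$ of
\begin{equation}\label{lim}
\begin{gathered}
\Delta f=f(|v|^2+\kappa^2f^2),\qquad\curl v=\B,\qquad\curl\B=-f^2v,\\
|v|\le\kappa f,\qquad c\le zf\le C,\qquad z[v]+z^2|\nabla f|+z^2|\B|\le C .
\end{gathered}
\end{equation}
We shall meet two cases.
\begin{enumerate}
\item[(A)] $r_n=\ell_n\tau(y_n)$. Then $z_0=1$ and $\partial_zf=-\gamma$ at $z=1$. By (\ref{b}), $\B$ extends continuously to $z<1$ as a curl-free and divergence-free field with $|\B-\B_\infty|\le C/(1+|z|)$. Here $\B_\infty$ is a constant horizontal vector, and
$$|\B_\infty|=\gamma\lambda,\qquad\lambda=\lim\frac{H_n|\K(y_n)|}{R_nh(y_n)} .$$
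\item[(B)] $z_0=0$ and $s<1$. For some $\sigma>0$, $\mu\in(0,s)$ and a constant vector $v_0$,
$$[1-z^2f^2/\gamma^2]+z[v]\le Cz^\sigma,\qquad\|v-v_0z^{-s}\|_\mu<\infty .$$
\end{enumerate}
We claim that in both cases the limit depends only on $z$. Let a hat denote translation by a fixed horizontal vector $\xi$. Put $p=\hat f-f$, $a=\hat v-v$ and $b=\hat\B-\B$.

In case (A) we extend $a$ to $\RR^3$. The field $a_*(x)=\int_0^1(\B-\B_\infty)(x+t\xi)\times\xi\,dt$ has curl $b$ in $\RR^3$. In $z>1$ we have $a=a_*+\nabla\vartheta$, where
$$\vartheta(x)=\int_0^1\xi\cdot v(x+t\xi)\,dt+(\B_\infty\times\xi)\cdot x .$$
As $\B_\infty\times\xi$ is vertical, $\vartheta$ is bounded and Lipschitz on the plane $z=1$. Extend it to $z<1$ by $\max\{z,0\}\,\vartheta(x_1,x_2,1)$. Then $a=a_*+\nabla\vartheta$ satisfies $\curl a=b$ and $|a|\le C/(1+|z|)$ in $\RR^3$.

In case (B) we show that $a$ and $p$ vanish at $z=0$. Let $\rho=\epsilon z^{-\mu}+z^{3/4}$ and $S=\|a\|_\rho$, which is finite by hypothesis. We have
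$$\Delta p=Up+f(v+\hat v)\cdot a,\qquad U=|\hat v|^2+\kappa^2(f^2+f\hat f+\hat f^2),$$
and $U\ge5z^{-2}$ for small $z$. There $(-\Delta+U)\rho\ge3z^{-2}\rho$, and $z^{-3/2}$ is a supersolution which dominates $p=O(1/z)$ as $z\to0$. The maximum principle and the gradient estimate give $\|p\|_\rho\le C(S+1)$, with $C$ independent of $\epsilon$. Also, $a$ solves (III) with
$$q=(1-z^2\hat f^2/\gamma^2)a-\gamma^{-2}z^2(f+\hat f)pv .$$
Both $[q]\le Cz^\sigma([a]+[p])$ and $[q]\le C/z$ hold. Using the first for $z\le z_1$ and the second for $z>z_1$, we get from (\ref{W}) that $S\le Cz_1^\sigma(S+1)+C(z_1)$. Fix $z_1$ small and let $\epsilon\to0$. This gives $|a|+|p|\le Cz^{3/4}$, and then $|b|+|\nabla p|\le Cz^{-1/4}$.

In both cases we may now test the equations for $p$ and $b$ with $\chi_L^2p$ and $\chi_L^2a$, without boundary terms. Here $\chi_L$ equals $1$ for $|x|\le L$, vanishes for $|x|\ge2L$, and $|\nabla\chi_L|\le C/L$. The zero-order terms have a nonnegative sum, because $f^2|v|^2+\frac{\kappa^2}2f^4$ is convex on the convex cone $\{|v|\le\kappa f\}$. Put $E=|\nabla p|^2+|b|^2$, where terms in $p$ are integrated over $z>z_0$ only. Then
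$$\int\chi_L^2E\le2\Big(\int_{|x|\ge L}\chi_L^2E\Big)^{1/2}\Big(\int|\nabla\chi_L|^2(p^2+|a|^2)\Big)^{1/2}.$$
The last factor is bounded in $L$, since $|p|+|a|\le C/(1+|z|)$. So $\int E<\infty$, and letting $L\to\infty$ gives $E=0$. Thus $b=0$, $p=0$ by decay, and $f^2a=-\curl b=0$. The claim follows.

\medskip\noindent\textbf{Step 6. The one-dimensional system.}
For such a limit, $v$ is horizontal, $v''=f^2v$ and $v(\infty)=0$. Hence $v$ has a fixed direction, and $w=|v|$ is either identically zero or positive with $w'<0$. In case (A), $\B=\B_\infty$ for $z<1$, so $f'(1)=-\gamma$ and $w'(1)=-\gamma\lambda$. The ratio $t=w/f$ lies in $[0,\kappa]$. Integrating $(f^2t')'=fw''-wf''$, we find
\begin{equation}\label{t}
-f^2t'(z)=\int_z^\infty f^4\,t\,(1-\kappa^2-t^2).
\end{equation}
It is impossible that $t>0$ and $t^2>1-\kappa^2$ everywhere. Indeed $t$ would increase, and then (\ref{t}) would give $t'\ge c/z$ for $z\ge1$, contrary to $t\le\kappa$. In particular,
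\begin{equation}\label{o1}
\kappa\ge1\quad\Longrightarrow\quad v\equiv0,\ \text{ and }\lambda=0\text{ in case (A)}.
\end{equation}

Let now $\kappa<1$ in case (A), and put $\nu=\sqrt{1-\kappa^2}$. The function $\psi=\nu f-w$ tends to zero and satisfies
$$\psi''=f(\kappa^2f-\nu w)\psi,\qquad\psi'(1)=\gamma(\lambda-\nu).$$
If $\kappa\ge1/\sqrt2$, the coefficient is nonnegative, since $\nu w\le\kappa^2f$. Then $\psi^2$ is convex and nonincreasing. For $\lambda\ne\nu$ it follows that $\psi$ has no zero and has the sign of $\nu-\lambda$. Since $t>\nu$ cannot hold everywhere,
\begin{equation}\label{o2}
1/\sqrt2\le\kappa<1\quad\Longrightarrow\quad\lambda\le\sqrt{1-\kappa^2}.
\end{equation}

Finally let $\kappa<1$ and $\lambda\le\lambda'<\lambda_\kappa$. Then $t<\nu$ everywhere. This follows from the sign of $\psi$ if $\kappa\ge1/\sqrt2$, and from $t\le\kappa<\nu$ otherwise. By (\ref{t}), $t$ is nonincreasing. As $f(1)t'(1)=\gamma(t(1)-\lambda)$, we get $t\le\lambda'$. Then (\ref{t}) gives $-t'(z)\ge c\,t(2z)/z$, and by integration $t(z)\le C/\log(z/2)$ for $z>2$. So $t\le\Theta(z)$ for a fixed continuous function $\Theta\le\lambda'$ with $\Theta(\infty)=0$. By compactness, for each $L$ and $\epsilon>0$ and all large $R$, every subcritical state with $H\le\lambda'R/k$ satisfies
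\begin{equation}\label{o3}
|v|\le\big(\Theta(\delta/(\ell\tau))+\epsilon\big)f\quad\text{in }\{\delta\le L\ell\}.
\end{equation}

\medskip\noindent\textbf{Step 7. Continuation.}
Fix $R$, numbers $H_1,\eta>0$, and a continuous seminorm $\mathcal N$ on $C^{0,1/2}(\overline\Omega)$. Suppose that, for $0\le H\le H_1$, every subcritical state with $\mathcal N(v)\le2\eta$ is strictly subcritical and has $\mathcal N(v)\le\eta$. We claim that such states exist for all $H\in[0,H_1]$.

The set of these $H$ contains $0$, with the state $f=F$, $v=0$. It is closed, by Step 1 and $v=H\mathcal V(f)$. To see that it is open, substitute $v=H\mathcal V(f)$ in (\ref{M}) and invert $1-\Delta$ with the boundary condition $\partial_\n f=Rh$. This gives an equation for $f\in C^{0,1/2}$ whose linearization is a compact perturbation of the identity. Let $p$ be in its kernel, and let $(a,b)\in\mathcal H$ be the corresponding variation of $(v,\B)$. Testing with $p$ and $(a,b)$ gives
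$$\int_{\Omega_1}|b|^2+\int_\Omega|\nabla p|^2+|fa+2pv|^2+(3\kappa^2f^2-3|v|^2-\kappa^2)p^2=0 .$$
At a strictly subcritical state this forces $p=0$, and the implicit function theorem applies.

\medskip\noindent\textbf{Step 8. Existence.}
We verify the hypothesis of Step 7 with a small fixed $\eta$. By (\ref{F}), at any point where $\delta|v|$ and $1-f^2/F^2$ are small enough, we have $f>1$ and strict inequality in (\ref{sub}).

\emph{The case $\kappa<1$.} Fix $\mu\in(1,s)$ and let $H\le\lambda'R/k$. By (\ref{o3}) and (\ref{f}) there is $L_1$ such that, for each $L$ and all large $R$,
\begin{equation}\label{mid}
\delta|v|\le\eta\quad\text{in }\{L_1\ell\le\delta\le L\ell\}.
\end{equation}
Let $\mathcal N(v)=\sup_{\{\delta\ge L_1\ell\}}\delta|v|$, and suppose $\mathcal N(v)\le2\eta$. Then $\delta^2|v|^2\le4\eta^2+C(L_1\ell/\delta)^{\sigma_0}$ in $\Omega$. By (\ref{dep}), $[1-f^2/F^2]\le C\eta^2$ for $\delta\ge L_2\ell$, with $L_2$ independent of $R$. From (\ref{lin2}) and (\ref{key}),
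$$\|v\|_\mu\le C\ell^{\mu-1}+C\eta^2\|v\|_\mu+C(L_2\ell)^{\mu-1}.$$
For small $\eta$ we obtain $\delta|v|\le C(L_2)(\ell/\delta)^{\mu-1}$. This is at most $\eta$ for $\delta\ge L_3\ell$, with a fixed $L_3\ge L_2$. Together with (\ref{mid}), it gives $\mathcal N(v)\le\eta$. For $\delta\ge L_3\ell$, smallness gives $f>1$ and strictness in (\ref{sub}). For $\delta\le L_3\ell$ the same follows from (\ref{o3}), since $\lambda'<\kappa$ and $f\ge c/(L_3\ell)\to\infty$.

\emph{The case $\kappa=1$.} Choose $\mu\in(0,1)$ with $(1+\mu)/2>1-\epsilon$, and let $\mathcal N(v)=\sup\delta|v|\le2\eta$. By (\ref{dep}), $[1-f^2/F^2]\le C\eta^2$. For small $\eta$, (\ref{lin2}) and (\ref{key}) give $\mathcal N(v)\le C\|v\|_\mu\le CH\ell^{1+\mu}$. This tends to zero when $H\le R^{1-\epsilon}$.

\emph{The case $\kappa>1$.} Fix $0<\sigma<\min\{\sigma_0,s,1-s\}$, and put $m=\sigma/(1-s)$ and $\mu=s-\sigma$. For any subcritical state and any $N\ge\|v\|_s$, (\ref{f}) gives $\delta^2|v|^2\le C(\delta|v|)^m\le CN^m\delta^\sigma$. By (\ref{dep}) and (\ref{key}),
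\begin{equation}\label{N}
[1-f^2/F^2]\le CN^m\delta^\sigma,\qquad\|v-H\mathcal V(F)\|_\mu\le CN^{1+m}.
\end{equation}
With $\mathcal N(v)=\|v\|_s$, it follows that $\mathcal N\le CH\ell^{1+s}+C\mathcal N^{1+m}$. So Step 7 applies if $\eta$ is small and $H\ell^{1+s}\le c$.

\medskip\noindent\textbf{Step 9. Nonexistence.}
Apply (\ref{o1}) and (\ref{o2}) at a point where $|\K|/h=k$. Together with Step 8, this proves item 2. It also shows that $H_S(R)=o(R)$ when $\kappa>1$.

Suppose that item 3 fails. Then there are subcritical states with $R_n\to\infty$ and $\eta_n=H_n\ell_n^{1+s}\to\infty$. Put
$$N_n=\max\{\eta_n,\|v_n\|_s\},\qquad r_n=N_n^{-1/(1-s)}\to0 .$$
We have $\eta_n\ell_n^{1-s}=H_n/R_n\to0$. Also
$$\ell_n^{1-s}\|v_n\|_s=\sup\,(\ell_n/\delta)^{1-s}\,\delta[v_n]\to0,$$
because $\delta[v_n]$ is bounded and, by (\ref{o1}), tends to zero on each set $\{\delta\le L\ell_n\}$. Hence $\ell_n/r_n\to0$.

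Write $z=\delta/r_n$. From (\ref{lin}), (\ref{N}) and Step 2,
\begin{equation}\label{fin}
r_n[v_n-H_nV_0]\le Cz^{-\mu},\qquad[1-f_n^2/F^2]\le Cz^\sigma,\qquad\delta[v_n]\le\min\{C,z^{1-s}\}.
\end{equation}
So every blow-up limit at scale $r_n$ is of type (B), with
$$v_0=-s^{-1}\lim\,(\eta_n/N_n)\,\tau(y_n)^{1+s}\K(y_n).$$
By (\ref{o1}) each such limit has $v\equiv0$, and so $v_0=0$ because $\mu<s$. Centering at a point where $\K\ne0$, we find $\eta_n/N_n\to0$. Thus $N_n=\|v_n\|_s$ for large $n$. On the other hand, (\ref{fin}) gives
$$\delta^s[v_n]/N_n\le C\min\{\eta_n/N_n+z^\sigma,\ z^{s-1}\}.$$
The left side also tends to zero uniformly for $z$ in compact subsets of $(0,\infty)$, since all the limits vanish. Hence $\|v_n\|_s/N_n\to0$, a contradiction.
\end{proof}

\section{The value of a related optimal control problem}

We now look for the least control which keeps the density at or above its zero-field value throughout the sample. Define
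$$P(H)=\inf\big\{\|u\|_{0,2,\partial\Omega}\;:\;(\phi,\A,u)\in\mathcal C_H,\ |\phi|\ge1\text{ a.e. in }\Omega\big\}.$$
The control is arbitrary here, and (\ref{sub}) is not imposed.

\begin{thm}\label{T3}
For every $\kappa>0$, $\liminf_{H\to\infty}P(H)/H\ge2\kappa\|\K\|_{0,2,\partial\Omega}$. If $\kappa<1$, then
$$\limsup_{H\to\infty}\frac{P(H)}H\le\frac{\|\K\|_{0,2,\partial\Omega}}{\min\{\kappa,\sqrt{1-\kappa^2}\}} .$$
If $\kappa=1/\sqrt2$, then
$$\lim_{H\to\infty}\frac{P(H)}H=\sqrt2\,\|\K\|_{0,2,\partial\Omega},$$
and any competitors with $\|u_H\|_{0,2,\partial\Omega}=P(H)+o(H)$ satisfy $|u_H|/H\to\sqrt2\,|\K|$ in $L^2(\partial\Omega)$. Finally, $P(H)=O(H^{1+\epsilon})$ for every $\epsilon>0$ if $\kappa=1$, and $P(H)=O(H^{2/(1+s)})$ if $\kappa>1$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{T1}. For $\kappa<1$, choose a smooth $h$ with $|\K|<h<|\K|+\epsilon$, so that $k\le1$. Theorem \ref{T2} with $R=H/\lambda'$ gives $P(H)\le H\|h\|_{0,2,\partial\Omega}/\lambda'$ for large $H$. Now let $\epsilon\to0$ and $\lambda'\to\lambda_\kappa$.

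At $\kappa=1/\sqrt2$ the two bounds coincide. Every weak limit point of $|u_H|/H$ is then at least $\sqrt2|\K|$ and has no larger norm, so it equals $\sqrt2|\K|$. Since the norms converge, the convergence is strong. The bounds for $\kappa\ge1$ follow from Theorem \ref{T2} with $h=1$.
\end{proof}

The same proof applies if the constraint $|\phi|\ge1$ is weakened to $\int_\omega|\phi|^2\ge m_0$, with $\omega\subset\Omega$ compact and $0<m_0\le|\omega|$. Thus, at $\kappa=1/\sqrt2$, keeping a small interior region superconducting costs as much, to leading order, as keeping the whole sample superconducting.

\section{Conclusion}

We have estimated the boundary control needed to sustain superconductivity in a strong uniform field, for smooth samples diffeomorphic to a ball. For $\kappa<1$ the least norm is of order $H$. At $\kappa=1/\sqrt2$ the optimal modulus is asymptotically $\sqrt2H|\K|$.

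For $\kappa>1$, subcritical Meissner states driven by a fixed profile require an amplitude of exact order $H^{2/(1+s)}$, which is superlinear. This exponent is proved to be optimal only within that class. For arbitrary controls and states with $\kappa\ge1$, the order of $P(H)$ between the bounds of Theorem \ref{T3} remains undetermined, as does the sharp constant for $\kappa<1$, $\kappa\neq1/\sqrt2$.

\end{document}
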